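\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\def\one{\mathbf 1}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cK{\mathcal K}
\def\cM{\mathcal M}\def\cP{\mathcal P}\def\cV{\mathcal V}
\def\eps{\varepsilon}
\def\done{\hfill$\blacksquare$}

\begin{document}

\title{How much data does it take to choose a margin-based classifier?\\ Sharp pilot sizes for spiked Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear margin-based classifier, such as the support vector machine, distance weighted discrimination or penalized logistic regression, is to be trained on a sample whose size is proportional to the dimension $p$. We ask how large a pilot sample must be in order to choose the loss and the ridge parameter, or to predict the precision of every candidate, within a small fixed tolerance. We consider two Gaussian classes with means $\pm\mu$ and a common covariance that has unit background noise and at most $K$ spikes. The Mahalanobis distance and the average variance are bounded, the classifiers have no intercept, and the ridge parameter lies in a fixed, sufficiently long interval. For large $p$ and all $1\le K\le p$, the minimax pilot size for both tasks is, up to constant factors,
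\[
k^{-4}p^{1-1/(2k+2)}+\min\{K,\;p/\log^2p\},\qquad k=\min\{K,\lfloor\log p\rfloor\}.
\]
Its order is $p^{3/4}$ for one spike, $p/\log^4p$ for $\log p\le K\le p/\log^4p$, and $p/\log^2p$ for unrestricted $K$. A vanishing fraction of the training sample therefore always suffices in this model. If a single factor is allowed to be non-Gaussian, at least order $p/\log p$ observations are needed.
\end{abstract}

\noindent SVM, DWD, tuning parameter, spiked population model, sample complexity

\section{Introduction}

A user of margin-based classification has two decisions to make. One is the loss function, which distinguishes the support vector machine (SVM) from distance weighted discrimination (DWD) and penalized logistic regression (PLR). The other is the amount of regularization. Cross validation makes both decisions by fitting every candidate many times, on samples nearly as large as the training set.

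\citet{HY} proposed another route. Using the replica method, they expressed the precision of every margin-based classifier through a few parameters of a spiked mixture model. They estimated those parameters by principal component analysis and read off the best candidate from the formula. Their proposal separates the choice of a classifier from its training, and so it raises a basic question. Is choosing statistically easier than training, and by how much?

When the class separation is bounded, training needs a sample of order $p$. Principal components do not avoid this requirement, because a spike stands out from the spectrum of $n$ observations only if its strength exceeds about $\sqrt{p/n}$ \citep{BS}. With $n=o(p)$ observations, spikes of bounded strength are hidden, although they can decide which candidate is best.

This paper determines the amount of data that the choice requires. We work with Gaussian classes that have opposite means and a common spiked covariance, and with ridge-penalized classifiers through the origin that will be trained on $N\asymp p$ observations. The noise level is known, the Mahalanobis distance and the average variance are bounded, and the tuning interval is fixed and sufficiently long. Theorem \ref{main} gives the necessary and sufficient pilot size, up to constants, for every number of spikes $K$. Four ranges of $K$ are shown below.
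\begin{center}
\begin{tabular}{ll}
\hline
Number of spikes & Order of the pilot size\\
\hline
$K$ fixed & $p^{(2K+1)/(2K+2)}$\\
$\log p\le K\le p/\log^4p$ & $p/\log^4p$\\
$p/\log^4p\le K\le p/\log^2p$ & $K$\\
$p/\log^2p\le K\le p$ & $p/\log^2p$\\
\hline
\end{tabular}
\end{center}
The upper bound is attained by a procedure that trains no classifier and estimates no spike direction. It predicts the precision of all candidates at once. The lower bound holds for every procedure, even one that only has to name a nearly best candidate. Theorem \ref{nongauss} shows that the Gaussian assumption cannot be dropped: sub-clusters along one direction cost more than any number of Gaussian spikes.

{\bf Related work}. Exact asymptotics for convex classifiers on Gaussian mixtures were obtained by \citet{ML}, \citet{Mig} and \citet{Lou}, among others. Proposition \ref{formula} is a version of their formula, and we do not claim the formula as new. We prove it because we need uniformity over nonsmooth losses and unbounded spikes. \citet{ML2} showed that the formula changes when informative factors are not Gaussian. Pilot studies for classification have an applied literature, including \citet{Muk} and \citet{Safo}.

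The closest work is that of \citet{KV}, which follows \citet{Dic} and \citet{VG}. Kong and Valiant showed that the error of the best linear predictor in the population can be estimated from $o(p)$ observations. For a well-conditioned covariance and tolerance $\eps$ they use about $p^{1-1/\log(1/\eps)}$ observations, and they give a lower bound of this form for regression. Their moment estimators have errors of order $p^{(i-1)/2}n^{-i/2}$. Taking $i=2K+2$ already suggests our upper bound when $K$ is fixed and the spikes are bounded. We treat classifiers trained on a finite sample, allow spikes as large as order $p$, and prove that the selection problem itself has a matching lower bound for every $K$. To our knowledge the sharp dependence on $K$, including the two logarithmic regimes, is new.

Our estimator belongs to the tradition of resolvent-based estimation \citep{Mes}, and it is continued analytically with Chebyshev--Markov rational functions \citep{BE}. The stability of a similar continuation, for a ridge-type curve known to a given accuracy, is studied in the recent preprint \citet{Left}. Moment matching is a classical source of lower bounds \citep{LNS,CL}. \citet{FOW} apply it to a log-likelihood ratio in quantum spectrum estimation, and we also apply it at that level. The logarithmic gains resemble those in the prediction of unseen species \citep{OSW}.

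Section \ref{method} introduces the classifiers and Section \ref{perf} their asymptotic precision. Section \ref{phase} states the main theorems. Section \ref{est} describes the procedure behind the upper bound, and Section \ref{least} the populations behind the lower bound. All proofs are in the Appendix.

\section{The Family of Margin-Based Classifiers}\label{method}

Fix $\alpha>0$ and let $N=\lceil\alpha p\rceil$. Given training data $(\mathbf x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, a loss $V$ and a tuning parameter $\lambda$, define
\begin{equation}\label{erm}
\hat w=\operatorname*{argmin}_{w\in\mathbb R^p}\Big\{\frac1N\sum_{i=1}^NV(y_i\mathbf x_i^Tw)+\frac\lambda2\|w\|^2\Big\}.
\end{equation}
The \emph{precision} of the candidate $(V,\lambda)$ is $A_p(V,\lambda)=P(y\,\mathbf x^T\hat w>0)$. The probability is taken over the training data and an independent test point.

\begin{assump}\label{loss}
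The set of candidates is $\cC=\cV\times[\lambda_0,\lambda_1]$, where $0<\lambda_0\le\lambda_1<\infty$. Every $V\in\cV$ is nonnegative, convex, nonincreasing, $1$-Lipschitz, and differentiable at $0$ with $V'(0)<0$. The family $\cV$ is nonempty and compact under locally uniform convergence.
\end{assump}

The SVM, PLR, DWD and large-margin unified machine losses listed by \citet{HY} all have these properties. The family $\cV$ may be one of them, any finite list of them, or a compact parametric range.

\section{Asymptotic Performance}\label{perf}

\begin{assump}\label{model}
The label $y$ is uniform on $\{\pm1\}$ and $\mathbf x\,|\,y\sim N(y\mu,\Sigma)$. For a fixed $L\ge2$,
\[
\Sigma\succeq I,\qquad \operatorname{rank}(\Sigma-I)\le K,\qquad \tr\Sigma\le Lp,\qquad \mu^T\Sigma^{-1}\mu\le L .
\]
The set of these populations is denoted by $\cP(p,K)$.
\end{assump}

The directions of the spikes are arbitrary, and their strengths are restricted only through the trace. The vectors $y_i\mathbf x_i$ are independent $N(\mu,\Sigma)$ and independent of the labels, so we regard them as the data.

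Let $(\sigma_j,e_j)$ be the eigenpairs of $\Sigma$, and put
\[
\omega=\sum_j\frac{(e_j^T\mu)^2}{\sigma_j}\,\delta_{\sigma_j},\qquad \pi=\frac1p\sum_j\delta_{\sigma_j}.
\]
Let $\cM$ be the set of pairs $(\omega,\pi)$ in which $\omega$ is a measure on $[1,\infty]$ of mass at most $L$ and $\pi$ is a probability measure on $[1,\infty)$ of mean at most $L$. It is compact under weak convergence. We write $\omega(f)=\int f\,d\omega$.

Let $\psi(u,b)=\operatorname{argmin}_v\{V(v)+(v-u)^2/(2b)\}$. Put $h(u)=\{\psi(u,b)-u\}/b$ and $\varphi(x)=x/(\lambda+\xi x)$. With $Z\sim N(0,1)$, consider the equations
\begin{gather}
b=\frac{\pi(\varphi)}\alpha,\qquad m=\eta\,\omega(\varphi),\qquad s=\Big\{\eta^2\omega(\varphi^2)+\frac{\gamma^2}{\alpha}\pi(\varphi^2)\Big\}^{1/2},\label{e1}\\
\eta=E\,h(m+sZ),\qquad \gamma^2=E\,h(m+sZ)^2,\qquad \xi=-\frac1sE\{Z\,h(m+sZ)\}.\label{e2}
\end{gather}
The quantities $m$, $s^2$ and $b$ correspond to $R\mu$, $q_0$ and $q$ in Claim 3 of \citet{HY}.

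\begin{prop}\label{formula}
Let Assumption \ref{loss} hold. For $V\in\cV$, $\lambda>0$ and $(\omega,\pi)\in\cM$, equations \eqref{e1}--\eqref{e2} have a solution with $\xi,\eta,\gamma>0$. All such solutions give the same $(m,s)$. The function $\cA(V,\lambda;\omega,\pi)=\Phi(m/s)$ is jointly continuous, and
\[
\sup_{\cP(p,p)}\ \sup_{\cC}\ |A_p(V,\lambda)-\cA(V,\lambda;\omega,\pi)|\to0\qquad(p\to\infty).
\]
\end{prop}

For a finite signed measure $\chi$ on $[1,\infty]$ define
\[
T_\chi(t)=\int\frac{x}{x+t}\,d\chi(x),\qquad\text{so that}\qquad T_\omega(t)=\mu^T(\Sigma+tI)^{-1}\mu .
\]
The derivatives of $T_\chi$ at $t=1$ determine $\chi$, by the Weierstrass theorem in the variable $1/(x+1)$. Hence
\begin{equation}\label{metric}
\max_{1\le t\le2}\big\{|T_\omega(t)-T_{\omega'}(t)|+|T_\pi(t)-T_{\pi'}(t)|\big\}
\end{equation}
is a metric for the compact space $\cM$. The function $\cA$ is uniformly continuous in this metric, uniformly over $\cC$.

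\section{Phase transitions in the pilot size}\label{phase}

A pilot sample consists of $n$ independent observations from the population. A procedure may be randomized and may use $p$, $K$, $L$, $\alpha$, $\cC$ and $\eps$.

Let $n_{\rm pred}(\eps)$ be the least $n$ for which some procedure returns a function $\hat A$ on $\cC$ such that
\[
\inf_{\cP(p,K)}P\Big(\sup_{\cC}|\hat A-A_p|\le\eps\Big)\ge0.9 .
\]
Let $n_{\rm sel}(\eps)$ be the least $n$ for which some procedure returns a candidate $(\hat V,\hat\lambda)$ such that
\[
\inf_{\cP(p,K)}P\Big(A_p(\hat V,\hat\lambda)\ge\sup_\cC A_p-\eps\Big)\ge0.9 .
\]
Choosing a near-maximizer of $\hat A$ shows that $n_{\rm sel}(\eps)\le n_{\rm pred}(\eps/3)$. Define
\[
n^*(p,K)=k^{-4}p^{\frac{2k+1}{2k+2}}+\min\Big\{K,\frac p{\log^2p}\Big\},\qquad k=\min\{K,\lfloor\log p\rfloor\}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{loss} and \ref{model} hold. There are $\lambda_*<\infty$ and $\eps_0>0$, depending only on $\cV$, $\alpha$ and $\lambda_0$, with the following property. If $\lambda_1\ge\lambda_*$ and $0<\eps\le\eps_0$, then there are constants $c,C,p_0>0$ such that
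\[
c\,n^*(p,K)\ \le\ n_{\rm sel}(\eps)\ \le\ n_{\rm pred}(\eps/3)\ \le\ C\,n^*(p,K)
\]
for all $p\ge p_0$ and all $1\le K\le p$. The constants do not depend on $p$ or $K$. The upper bound holds for every $\lambda_1\ge\lambda_0$ and every $\eps>0$.
\end{theorem}

Some condition such as $\lambda_1\ge\lambda_*$ is needed for the lower bound, because selection from a single candidate requires no data.

The pilot in Theorem \ref{main} always has size $o(p)$, which is too small for classification itself. For example, let $\Sigma=I$ and $\mu\sim N(0,I/p)$. The predictive distributions of the two classes are then normal with a common covariance $\succeq I$, and their means are $O_P(\sqrt{n/p})$ apart. Every rule built from the pilot thus has precision tending to $1/2$.

The theorem also says how far precision can be extrapolated in the sample size. In dimension $p\asymp N$, a pilot of size $n$ predicts the precision at training size $N$ up to order $n^{1+1/(2K+1)}$ when $K$ is fixed. The limit is $n\log^4n$ when $\log p\le K\le p/\log^4p$, and $n\log^2n$ when $K$ is unrestricted.

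The model of \citet{HY} also allows non-Gaussian factors. Let $\cP'(p)$ consist of the populations
\[
\mathbf x=y\mu+fv+g,\qquad g\sim N(0,I_p),\qquad \|\mu\|\le2,\quad\|v\|\le2,
\]
where $y,f,g$ are independent and $y$ is uniform. The scalar $f$ has a symmetric, finitely supported law with variance at most $L'$. Each class is a mixture of spherical sub-clusters whose centers lie on a line.

\begin{theorem}\label{nongauss}
Let $\cC$ and $\eps$ be as in the lower bound of Theorem \ref{main}, and let $L'$ be a sufficiently large constant. If $\cP(p,K)$ is replaced by $\cP'(p)$ in the definition of $n_{\rm sel}$, then $n_{\rm sel}(\eps)\ge c\,p/\log p$ for some $c>0$ and all large $p$.
\end{theorem}

We do not prove a matching upper bound for $\cP'(p)$.

\section{Estimation of the data parameters}\label{est}

By Section \ref{perf} it is enough to estimate $T_\omega$ and $T_\pi$ on $[1,2]$. A pilot of size $o(p)$ gives accurate estimates of $T_\omega(t)$ at large $t$, and we continue these down to $[1,2]$.

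Let $X$ be the $n\times p$ pilot matrix with rows $y_i\mathbf x_i^T$, and let $G=XX^T$. For a shift $z$ with $G+zI\succ0$, put
\begin{equation}\label{stat}
t(z)=\frac1{\tr(G+zI)^{-1}},\qquad \hat T(z)=\frac{\tr(G+zI)^{-1}}{\one^T(G+zI)^{-1}\one}-1 .
\end{equation}
We use the shifts $z_l=z_0+nHl/D$ for $l=0,\dots,D$, and write $t_l=t(z_l)$. There are two designs:
\begin{center}
\begin{tabular}{llll}
(F)& for $K\le n/4$: & $H=5\sqrt{p/n}$, & $z_0=2nH-p$;\\[2pt]
(G)& for any $K$: & $H=Lp/n$, & $z_0=nH$.
\end{tabular}
\end{center}
Design (F) subtracts the known background noise from $G$. This lowers the accessible scale $H$ from $p/n$ to $\sqrt{p/n}$.

\begin{lemma}\label{obs}
Let $\sqrt p\le n\le p/25$ and let $p$ be large. In either of the two cases below, and for every population in $\cP(p,K)$, the following holds with probability at least $0.96$. All matrices $G+z_lI$ are positive definite,
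\begin{equation}\label{grid}
H\le t_l\le6H,\qquad t_{l+1}-t_l\ge H/D,
\end{equation}
and $\max_l|\hat T(z_l)-T_\omega(t_l)|\le\delta$.
\begin{enumerate}
\item[(i)] Design (F), with $K\le\log p$, $D=2K$ and $\delta=CK^2/\sqrt n$, where $C$ depends only on $L$.
\item[(ii)] Either design, with $n\ge p/\log^5p$, $1\le D\le\log p$ and $\delta=n^{-1/5}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{extra}
There is an absolute constant $C_0\ge3$ with the following property. Let $D\ge1$, let $t_0,\dots,t_D$ satisfy \eqref{grid}, and let $\chi$ be a signed measure on $[1,\infty]$ of total variation at most $2L$. Suppose that $|T_\chi(t_l)|\le\delta$ for all $l$, and let $0<t\le H/2$. Then
\begin{enumerate}
\item[(a)] $|T_\chi(t)|\le4L\exp(-\frac D2\sqrt{t/H})+C_0^D\delta$;
\item[(b)] $|T_\chi(t)|\le(C_0H/t)^{D+1}\delta$, if $\chi$ is supported on at most $D+1$ points of $[1,\infty)$.
\end{enumerate}
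\end{lemma}

The procedure chooses a measure $\hat\omega$ of mass at most $L$ that minimizes $\max_l|\hat T(z_l)-T_{\hat\omega}(t_l)|$. In case (i) the support is restricted to $1$ and $K$ further points of $[1,Lp]$.

Under design (F) we take $\hat\pi=\delta_1$. Under design (G) we draw a uniform unit vector $u$ and form the artificial observations $u+(y_{2i-1}\mathbf x_{2i-1}-y_{2i}\mathbf x_{2i})/\sqrt2$, which are $N(u,\Sigma)$. The same fit applied to them gives a measure $\hat\omega_u$. We let $\hat\pi$ be an admissible measure for which $T_{\hat\pi}(t)$ is uniformly closest to $1-tT_{\hat\omega_u}(t)$ on $[1,2]$. In both designs the output is $\hat A=\cA(\,\cdot\,;\hat\omega,\hat\pi)$.

Lemma \ref{extra}(a) explains the logarithms in Theorem \ref{main}. The error $\delta$ is a negative power of $p$, so $D$ can be of order $\log p$. The continuation then succeeds when $H$ is a small multiple of $\log^2p$. This means $n\asymp p/\log^4p$ in design (F) and $n\asymp p/\log^2p$ in design (G).

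\section{Least favorable populations}\label{least}

In this section the limiting $\pi$ is $\delta_1$, and we describe the signal by $d\nu=x\,d\omega$. The \emph{regret} of a candidate under $\nu$ is the amount by which its value of $\cA$ falls short of $\max_\cC\cA$.

We first need populations that call for different classifiers. They are modeled on the two panels of Figure 2 in \citet{HY}. If $\mu$ is an eigenvector of $\Sigma$, heavy regularization is best. If $\mu$ is split between a strong spike and the background, it is not.

\begin{lemma}\label{conflict}
There are $x_2>1$, $\lambda_*<\infty$ and $\eps_0>0$ with the following property. Put $x_0=1$, $x_1=(1+x_2)/2$ and $\nu_B=(\delta_{x_0}+\delta_{x_2})/2$. Let $\nu_A$ be either $\delta_{x_0}$ or $\delta_{x_1}$. If $\lambda_1\ge\lambda_*$, then every candidate has regret at least $3\eps_0$ under $\nu_A$ or under $\nu_B$.
\end{lemma}

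A small perturbation of these measures makes arbitrarily many of their moments agree.

\begin{lemma}\label{match}
Let $M\ge2x_2$ and $k\ge1$, and put $x_{j+2}=Mj^2$ for $1\le j\le2k-2$. There are measures $\nu^+$ on $\{x_0,x_2,\dots,x_{2k}\}$ and $\nu^-$ on $\{x_1,x_3,\dots,x_{2k-1}\}$ whose moments of orders $0,\dots,2k-1$ agree. As $M\to\infty$, $\nu^+\to\nu_B$ and $\nu^-\to\delta_{x_1}$ in total variation, uniformly in $k$.
\end{lemma}

It remains to hide the directions of $\mu$ and of the spikes. At our sample sizes the presence of a signal is easy to detect, so a comparison with pure noise is of no use. We instead choose a prior that cancels the normalizing constant of the Gaussian likelihood. The marginal density of the pilot is then explicit.

Work in dimension $d$, and put $\rho=n/d$. Let $\sigma_1,\dots,\sigma_q>0$ be target eigenvalues, and let $\bar\sigma=\max(1,\sigma_1,\dots,\sigma_q)$. Let $\nu_j\ge0$ be weights with $\sum_j\nu_j\le2$ and $\sum_j\nu_j/\sigma_j\le2$. Put $\Theta=\operatorname{diag}(\sigma_j^{-1}-1)$ and $\beta_j=\sqrt{\nu_j}/\sigma_j$. For $U\in\mathbb R^{d\times q}$ define
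\[
\Sigma^{-1}=I+U\Theta U^T,\qquad\mu=\Sigma U\beta ,
\]
and give $U$ the prior density proportional to
\begin{equation}\label{prior}
(\det\Sigma)^{n/2}\exp\Big(\frac n2\mu^T\Sigma^{-1}\mu-\frac d2\|U\|_F^2\Big)\quad\text{on}\quad\mathcal G=\{\|U^TU-I\|\le\kappa/\bar\sigma\}.
\end{equation}
For an $n\times d$ matrix $X$ write $\Delta=XX^T/d-I$ and $R_j=\{I-(\sigma_j-1)\Delta\}^{-1}$. Let $\cE=\{X:\|\Delta\|\le6\sqrt\rho\}$.

\begin{lemma}\label{marg}
There is an absolute constant $C_1$ with the following property. Fix $0<\kappa\le1/(10C_1)$. Let $d\to\infty$ with $n\ge\sqrt d$, $\max(q,\bar\sigma)\le\log^3d$ and $\rho\bar\sigma^2\le\kappa/C_1$.
\begin{enumerate}
\item[(a)] For $U\in\mathcal G$, the eigenvalues of $\Sigma$ lie between $(1-C_1\kappa)\min(1,\sigma_1,\dots,\sigma_q)$ and $(1+C_1\kappa)\bar\sigma$. Moreover,
\[
\Big|\mu^T(\Sigma+tI)^{-1}\mu-\sum_j\frac{\nu_j}{\sigma_j+t}\Big|\le C_1\kappa\qquad\text{for all }t\ge0 .
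\]
\item[(b)] Given $U$, let $X$ have independent $N(\mu,\Sigma)$ rows. Then $P(\cE)\to1$. Let $\cK=\cE$; if all $\sigma_j\ge1$, we may instead take the convex set $\cK=\{X:\Delta\preceq6\sqrt\rho\,I\}$. The marginal law of $X$ is within $o(1)$ in total variation of the law on $\cK$ with density proportional to $\exp\{-\|X\|_F^2/2+\Psi(X)\}$, where
\[
\Psi(X)=\frac12\sum_j\big(\log\det R_j+\nu_j\one^T\Delta R_j\one\big).
\]
\end{enumerate}
\end{lemma}

The coefficient of $\one^T\Delta^{i+1}\one$ in $2\Psi$ is the moment $\sum_j\nu_j(\sigma_j-1)^i$. Matching moments therefore removes the leading signal terms from the log-likelihood ratio.

\section{Conclusion}

Under Assumptions \ref{loss} and \ref{model}, a nearly best margin-based classifier can be identified from a vanishing fraction of the data on which it will be trained. For a sufficiently long tuning interval and a small tolerance, Theorem \ref{main} gives the order of this fraction for every number of spikes. Selection through the asymptotic formula is thus optimal in its use of data, up to constants, when the formula is supplied with the estimates of Section \ref{est}. Theorem \ref{nongauss} shows that the saving depends on the distribution of the factors.

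The results are asymptotic. We have not optimized the constants or run numerical experiments, and the logarithmic gains may appear only in very high dimension. The dependence on $\eps$, unknown noise levels, unequal class covariances and the sharp rate for non-Gaussian factors are not treated here.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The letters $c$ and $C$ denote constants that do not depend on $p$, $K$ or $n$. We use three published results.

\emph{Gaussian min-max theorem} \citep{TOH}. Let $S,S'$ be compact and let $f$ be continuous. Let the matrix $\mathbf Z$ and the vectors $g,z$ have independent $N(0,1)$ entries. Put
\[
M_1=\min_{v\in S}\max_{h\in S'}\{h^T\mathbf Zv+f(v,h)\},\qquad M_2=\min_{v\in S}\max_{h\in S'}\{\|v\|z^Th+\|h\|g^Tv+f(v,h)\}.
\]
Then $P(M_1<t)\le2P(M_2\le t)$. If $S,S'$ are convex and $f$ is convex-concave, then also $P(M_1>t)\le2P(M_2\ge t)$.

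\emph{Singular values} \citep{DS}. For $n\le d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt d$ with probability at least $1-2e^{-n/2}$.

\emph{Concentration} \citep{Led}. Let a probability measure on a convex set have density $e^{-W}$ with $\nabla^2W\succeq I/2$. Every $\tau$-Lipschitz function $\ell$ then satisfies $Ee^{t(\ell-E\ell)}\le e^{t^2\tau^2}$ for all real $t$.

\section*{Proof of Proposition \ref{formula}}

\emph{Existence.} The function $h$ is continuous in $(u,b)$, nonincreasing in $u$, and takes values in $[0,1]$. It satisfies $-h(u)\in\partial V(u+bh(u))$. Convexity and $V\ge0$ give $uh(u)\le V(0)$.

Given $\xi>0$ and $\eta,\gamma\in(0,1]$, define $(b,m,s)$ by \eqref{e1}. Let $(\xi',\eta',\gamma')$ be the values that \eqref{e2} then assigns. We have $b\le\bar b=L/(\alpha\lambda)$, and $0\le m\le\sqrt Ls$ by the Cauchy--Schwarz inequality. Choose $\delta>0$ such that all subgradients of $V$ on $(-\infty,\delta]$ are at most $-\delta$. Then $h(0)\ge h_0=\min(\delta,\delta/\bar b)$, so
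\[
1\ge\gamma'\ge\eta'\ge\eta_0=h_0\Phi(-\sqrt L).
\]
Clip $\xi'$ to an interval $[\xi_0,\xi_1]$. By Brouwer's theorem the resulting map has a fixed point in $[\xi_0,\xi_1]\times[\eta_0,1]^2$. We show that the clipping is inactive when $\xi_1$ is large and $\xi_0$ is small. Note that $s\ge\eta_0\alpha^{-1/2}/(\lambda+\xi)$.

As $\xi\to\infty$ we have $b,m,s\to0$, uniformly in $(\eta,\gamma)$. Thus $h(m+sZ)\to-V'(0)$ and $\xi's\to0$, while $\xi s$ stays bounded below. Hence $\xi'<\xi$ at $\xi=\xi_1$ if $\xi_1$ is large.

Now suppose that a fixed point has $\xi'\le\xi=\xi_0\le1$. Then $s\ge s_0=\eta_0\alpha^{-1/2}/(\lambda+1)$. Put $Y=m+sZ$. Since $\eta'=\eta$ and $\xi\varphi^2\le\varphi$,
\[
-\bar b\le\eta m-\xi s^2\le\eta'm-\xi's^2=E\{Yh(Y)\}\le V(0)-h_0s\,E(Z-\sqrt L)_+ .
\]
So $s\le s_1$ for a constant $s_1$ that does not depend on $\xi_0$. For $z\ge z_*=\max\{\sqrt L,2V(0)/(h_0s_0)\}$ we have $h(m-sz)-h(m+sz)\ge h_0/2$. Therefore $\xi'\ge h_0E(Z;Z\ge z_*)/(2s_1)$, which is a contradiction when $\xi_0$ is small.

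\emph{Convergence.} Take populations and candidates, along any sequence $p\to\infty$, such that $(V_p,\lambda_p,\omega_p,\pi_p)\to(V,\lambda,\omega,\pi)$. Fix any positive solution of the limiting equations. Put $a=\Sigma^{-1/2}\mu$, $v=\Sigma^{1/2}w$ and $|v|^2=v^T\Sigma^{-1}v\le\|v\|^2$. The margins are $a^Tv+(\mathbf Zv)_i$, and the precision given $v$ is $\Phi(a^Tv/\|v\|)$. We show that the minimizer $\hat v$ satisfies
\begin{equation}\label{conv}
(a^T\hat v,\|\hat v\|)\to(m,s)\quad\text{in probability.}
\end{equation}

Work on the ball $\|v\|\le s+1$. We have $|V_p(u)-V(u)|\le o(1)(1+u^2)$ and $\|\mathbf Z\|=O_P(\sqrt N)$. Replacing $(V_p,\lambda_p)$ by $(V,\lambda)$ therefore changes the objective by $o_P(1)$, uniformly on the ball. Write $V(u)=\sup_{0\le h\le1}\{-hu-V^*(-h)\}$, with $V^*$ the convex conjugate. The auxiliary objective in the min-max theorem is
\[
\mathcal L(v)=\sup_{h}\frac1N\Big\{-\sum_ih_i(a^Tv+\|v\|z_i)-\|h\|g^Tv-\sum_iV^*(-h_i)\Big\}+\frac\lambda2|v|^2 .
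\]
If the domain of $V^*$ is not closed, exhaust it by compact intervals. Both objectives then converge uniformly on the ball, by Dini's theorem.

Let $h_i^*=h(m+sz_i)$, and let $c_*$ be the limit of $-N^{-1}\sum_iV^*(-h_i^*)$, which is finite by the Fenchel equality. Taking $h=h^*$ and using \eqref{e2} gives, uniformly on the ball,
\[
\mathcal L(v)\ge\ell(v)-o_P(1),\qquad \ell(v)=c_*-(\eta a+\gamma g/\sqrt N)^Tv+\xi s\|v\|+\frac\lambda2|v|^2 .
\]
Put $v^*=\varphi(\Sigma)(\eta a+\gamma g/\sqrt N)$. The function $\varphi$ is bounded and continuous on $[1,\infty]$. By \eqref{e1},
\[
a^Tv^*\to m,\qquad\|v^*\|\to s,\qquad g^Tv^*/\sqrt N\to\gamma b ,
\]
and $|v^*|$ tends to a positive constant. Since $\eta a+\gamma g/\sqrt N=(\lambda\Sigma^{-1}+\xi I)v^*$,
\begin{equation}\label{gap}
\ell(v)-\ell(v^*)=\frac\lambda2|v-v^*|^2+\xi\big(\|v\|\|v^*\|-v^Tv^*\big)+o_P(1).
\end{equation}
In the other direction, use $\|h\|\ge h^Th^*/\|h^*\|$ and then the Fenchel equality. This gives
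\[
\mathcal L(v^*)\le\frac1N\sum_iV(m+sz_i+bh_i^*)+\frac\lambda2|v^*|^2+o_P(1)=\ell(v^*)+o_P(1),
\]
and $\ell(v^*)$ converges to a constant.

Suppose that the two nonnegative terms in \eqref{gap} sum to at most a small $\delta$. The first gives $\|v\|\ge|v|\ge c$. The second then gives $\|v-rv^*\|\le C\sqrt\delta$ with $r=\|v\|/\|v^*\|$. The first now gives $|r-1|\le C\sqrt\delta$. Thus $\|v-v^*\|\le C\sqrt\delta$.

Consequently, on the part of the ball where $|a^Tv-m|+|\|v\|-s|\ge\eps$, the minimum of $\mathcal L$ exceeds $\lim\ell(v^*)$ by a positive constant with probability tending to one. Apply the first half of the min-max theorem to this set, and the second half to the whole ball. The minimizer of \eqref{erm} over the ball satisfies \eqref{conv}. It is interior, so by convexity it is the global minimizer.

Every point of $\cM$ is a limit of populations in $\cP(p,p)$: approximate both measures by finitely supported ones, with the mean of $\pi$ below $L$. Hence \eqref{conv} implies that $(m,s)$ is unique. To prove continuity, take a convergent sequence of arguments of $\cA$. Approximate its $j$th term within $1/j$, both in \eqref{metric} and in precision, by a population of dimension $p_j\uparrow\infty$, and apply \eqref{conv}. Uniform convergence follows from \eqref{conv}, continuity and compactness.\done

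\section*{Proof of Lemma \ref{obs}}

Write $X=(\one a^T+\mathbf Z)\Sigma^{1/2}$ with $a=\Sigma^{-1/2}\mu$. In case (i) put $\tau=0$ and $\tilde\Sigma=\Sigma$. In case (ii) put $\tau=n^{-1/4}$, and obtain $\tilde\Sigma$ by rounding the eigenvalues of $\Sigma$ down to powers of $1+\tau$. Let $\tilde G=(\one a^T+\mathbf Z)\tilde\Sigma(\one a^T+\mathbf Z)^T$, so that $\tilde G\preceq G\preceq(1+\tau)\tilde G$.

The projections of $a$ on the eigenspaces of $\tilde\Sigma$ span an invariant subspace of some dimension $r$. In case (i) $r\le K+1$, and in case (ii) $r\le Cn^{1/4}\log p$. Regard $a$ as a vector in this subspace. Then
\[
\tilde G=G_0+YY^T,\qquad Y=(\one a^T+\mathbf Z_1)\Gamma^{1/2},
\]
where $\Gamma$ is the restriction of $\tilde\Sigma$ and $\mathbf Z_1$ is an $n\times r$ standard Gaussian matrix. The matrix $G_0\succeq0$ is independent of $\mathbf Z_1$, and its law is invariant under orthogonal conjugation.

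We claim that, with probability tending to one, all $z\in[z_0,z_0+nH]$ satisfy
\begin{equation}\label{event}
G_0+zI\succeq nH\,I,\qquad\tr(G+zI)^{-1}\ge1/(6H).
\end{equation}
In design (F), take $p-K-1$ orthonormal directions that lie in the unit eigenspace of $\Sigma$ and are orthogonal to $a$. Let $W$ be the Gram matrix of the data in these directions. Then $W\preceq G_0$ and $\operatorname{rank}(G-W)\le K+1$. With probability tending to one,
\[
\|W-pI\|\le4\sqrt{np}+4n+K+1\le nH ,
\]
and the spectrum of $W+zI$ lies in $[nH,4nH]$. At least $n-K-1\ge2n/3$ eigenvalues of $G+zI$ are then at most $4nH$. This proves \eqref{event}.

In design (G) the first inequality is immediate. By Chebyshev's inequality, $\tr(\mathbf Z\Sigma\mathbf Z^T)\le2n^2H$ with probability tending to one. Jensen's inequality then gives $\tr(\mathbf Z\Sigma\mathbf Z^T+zI)^{-1}\ge1/(4H)$. Passing to $G$ is a perturbation of rank at most two, which changes this trace by at most $2/(nH)$. So \eqref{event} holds here as well.

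Let $Q$, $\tilde Q$ and $Q_0$ be the inverses of $G+zI$, $\tilde G+zI$ and $G_0+zI$. We have $t'(z)=\tr Q^2/(\tr Q)^2\ge1/n$, so \eqref{event} implies \eqref{grid}. Since $-z\le p$, it also implies
\begin{equation}\label{pert}
Q\preceq\tilde Q\preceq(1+2\tau p/n)Q,\qquad0\le\tr Q_0-\tr\tilde Q\le r/(nH).
\end{equation}

Put $\theta=\tr Q_0\ge1/(6H)$ and $B=[\one,\mathbf Z_1]$. By orthogonal invariance, the joint law of the matrices $B^TQ_0B$ and the spectrum of $G_0$ is unchanged if $\one$ is replaced by $\sqrt n\,g/\|g\|$, with $g$ an independent standard Gaussian vector. For $B'=[g,\mathbf Z_1]$, and on the event $G_0+z_0I\succeq nHI$,
\[
E\big(\|B'^TQ_0B'-\theta I\|_F^2\,\big|\,G_0\big)=(r+1)(r+2)\tr Q_0^2\le\frac{(r+2)^2}{nH^2}.
\]
Sum over the $D+1$ shifts, apply Markov's inequality, and use $\|g\|^2/n=1+O_P(n^{-1/2})$. With probability at least $0.97$, all shifts satisfy
\[
\|B^TQ_0B-\theta I\|\le\zeta\theta,\qquad\zeta=C(r+2)\sqrt{(D+1)/n}=o(1).
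\]
The variational form of Woodbury's identity, followed by the substitution $v=\Gamma^{1/2}w$, now gives
\begin{align*}
\one^T\tilde Q\one&=\min_w\big\{(\one-Yw)^TQ_0(\one-Yw)+\|w\|^2\big\}\\
&=\{1+O(\zeta)\}\min_v\big\{\theta(1-a^Tv)^2+\theta\|v\|^2+v^T\Gamma^{-1}v\big\}
=\frac{\{1+O(\zeta)\}\,\theta}{1+a^T\Gamma(\Gamma+\theta^{-1}I)^{-1}a}.
\end{align*}
The quadratic form in the denominator is at most $L$. A small relative change in $\theta$ or in the eigenvalues changes it by an amount of the same order. Together with \eqref{pert}, this yields
\[
|\hat T(z_l)-T_\omega(t_l)|\le C(\zeta+\tau p/n+r/n).
\]
The right side is at most $CK^2/\sqrt n$ in case (i). In case (ii) it is at most $Cn^{-1/4}\log^5p\le n^{-1/5}$.\done

\section*{Proof of Lemma \ref{extra}}

Let $B$ be a rational function that is bounded at infinity, has no poles other than simple ones at the points $-t_l$, and satisfies $B(-t)=1$. Then
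\[
\frac{B(x)}{x+t}=\frac1{x+t}+\sum_l\frac{r_l}{x+t_l},\qquad r_l=\frac{\operatorname{Res}_{-t_l}B}{t-t_l}.
\]
Multiplying by $x$ and integrating gives
\[
|T_\chi(t)|\le2L\sup_{\operatorname{supp}\chi}|B|+\delta\sum_l|r_l| .
\]
By \eqref{grid},
\[
\sum_l\prod_{j\ne l}|t_j-t_l|^{-1}\le\Big(\frac DH\Big)^D\sum_l\frac1{l!\,(D-l)!}\le\Big(\frac{2e}H\Big)^D .
\]

For (b), let the points $u_0,\dots,u_D\ge1$ contain the support, and take
\[
B(x)=\prod_j\frac{(u_j-x)(t_j-t)}{(u_j+t)(t_j+x)}.
\]
This function vanishes on the support, and $\sum_l|r_l|\le(6H/t)^{D+1}(12e)^D$.

For (a), put $x=-\zeta^2$ and $P(\zeta)=\prod_l(\sqrt{t_l}+\zeta)/(\sqrt{t_l}-\zeta)$. The function $P(\zeta)+P(-\zeta)$ is rational in $x$. Its modulus is at most $2$ for $x\in[0,\infty]$, where $\zeta$ is imaginary. Its value at $x=-t$ exceeds
\[
P(\sqrt t)\ge\exp\big\{2(D+1)\sqrt{t/(6H)}\big\}\ge\exp\big(\tfrac D2\sqrt{t/H}\big).
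\]
Its residue at $x=-t_l$ has modulus $4t_l\prod_{j\ne l}(\sqrt{t_j}+\sqrt{t_l})^2/|t_j-t_l|$. Dividing the function by its value at $-t$ gives an admissible $B$ with $\sum_l|r_l|\le48(48e)^D$.\done

\section*{Proof of the upper bound in Theorem \ref{main}}

By Proposition \ref{formula}, it suffices to make the distance \eqref{metric} between $(\hat\omega,\hat\pi)$ and $(\omega,\pi)$ smaller than a prescribed constant with probability $0.9$. The true $\omega$ is feasible in the fit. On the event of Lemma \ref{obs}, the measure $\chi=\hat\omega-\omega$ therefore satisfies $|T_\chi(t_l)|\le2\delta$. When design (F) is used below, $|T_\pi-T_{\delta_1}|\le K/p\to0$. We show that each of three sample sizes suffices when the constant $A$ is large.

\emph{First size.} Let $n_1=\lceil AK^{-4}p^{(2K+1)/(2K+2)}\rceil$, and suppose that $K\le\log p$ and $n_1\le p/(25K^4)$. Use case (i) of Lemma \ref{obs}. Then
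\[
25K^2\le H\le5A^{-1/2}K^2p^{1/(4K+4)},\qquad\delta\le CK^4p^{-(2K+1)/(4K+4)}.
\]
Lemma \ref{extra}(b) gives $|T_\chi|\le(CA^{-1/2})^{2K+1}$ on $[4K^2,8K^2]$, with $C$ independent of $A$. Now apply Lemma \ref{extra}(a) to $JK+1$ equally spaced points of this interval, with $4K^2$ in place of $H$. We obtain
\[
\max_{1\le t\le2}|T_\chi(t)|\le4Le^{-J/4}+C_0^{JK}(CA^{-1/2})^{2K+1}.
\]
Choosing first the integer $J$ and then $A$ makes this as small as required, uniformly in $K$.

\emph{Second size.} Let $n_2=\lceil Ap/\log^4p\rceil+4K$, and suppose that $K\le p/\log^2p$. Use design (F) in case (ii), with $D=\lfloor\log p/(10\log C_0)\rfloor$. Then $4\le H\le5A^{-1/2}\log^2p$ and $C_0^D\delta\to0$. Lemma \ref{extra}(a) gives $\max_{[1,2]}|T_\chi|\le4L\exp(-cA^{1/4})+o(1)$.

\emph{Third size.} Let $n_3=2\lceil Ap/\log^2p\rceil$, with $K$ arbitrary. Use design (G) with $n=n_3/2$ and the same $D$, once on half of the pilot and once on the artificial observations. Here $4\le H\le LA^{-1}\log^2p$, and $(u,\Sigma)\in\cP(p,p)$. With probability at least $0.92$, both $T_\omega(t)$ and $u^T(\Sigma+tI)^{-1}u$ are estimated on $[1,2]$ within $4L\exp(-cA^{1/2})+o(1)$. The latter quantity is $1$-Lipschitz in $t$, with mean $\{1-T_\pi(t)\}/t$ and variance at most $2/p$. So $T_{\hat\pi}$ is also as close to $T_\pi$ as required.

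If $K>p/\log^2p$, then $n_3\le Cn^*$. If $\log p<K\le p/\log^2p$, then $n_2\le Cn^*$. If $K\le\log p$, then $n_1\le Cn^*$. In this last case either the first size applies, or $n_1>p/(25\log^4p)$ and hence $n_2\le Cn_1$.\done

\section*{Proofs of Lemmas \ref{conflict}, \ref{match} and \ref{marg}}

\emph{Lemma \ref{conflict}.} Let $\nu$ be a probability measure with bounded support, and put $A_\infty(\nu)=\Phi\{(\int x\,d\nu+1/\alpha)^{-1/2}\}$. We first show that $\cA\to A_\infty(\nu)$ as $\lambda\to\infty$, uniformly over $\cV$. Take $\lambda\to\infty$ along a sequence of losses that converges to some $V$. By \eqref{e1}, $b,m,s\to0$. Subgradients at points tending to $0$ converge to $V'(0)$. Hence $\eta,\gamma\to-V'(0)>0$ and $\xi s\to0$. Since $s\ge\gamma\alpha^{-1/2}/(\lambda+\xi)$, we get $\xi/\lambda\to0$. Then \eqref{e1} gives $s^2/m^2\to\int x\,d\nu+1/\alpha$.

For $\nu=\delta_x$ and finite $\lambda$,
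\[
\frac{s^2}{m^2}=x+\frac{\gamma^2}{\alpha\eta^2}\Big(\frac{\lambda+\xi x}{\lambda+\xi}\Big)^2>x+\frac1\alpha .
\]
The inequality is strict because $\xi>0$ forces $h$ to be nonconstant, so that $\gamma>\eta$. Thus $\cA<A_\infty(\delta_x)$.

Fix $V_0\in\cV$. As $x_2\to\infty$, we have $A_\infty(\nu_B)\to1/2$, while the measure $\omega$ corresponding to $\nu_B$ tends to $\delta_1/2$. By continuity, the value of $\cA$ at $(V_0,\lambda_0)$ tends to a number larger than $1/2$. Fix $x_2$ such that this value equals $A_\infty(\nu_B)+2g$ with $g>0$. There is then a $\lambda'\ge\lambda_0$ such that all candidates with $\lambda\ge\lambda'$ have regret at least $g$ under $\nu_B$.

By compactness there is a $g'>0$ such that, for both choices of $\nu_A$, we have $\cA\le A_\infty(\nu_A)-2g'$ on $\cV\times[\lambda_0,\lambda']$. If $\lambda_1$ is large, these candidates have regret at least $g'$ under $\nu_A$. Take $\eps_0=\min(g,g')/3$.\done

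\medskip
\emph{Lemma \ref{match}.} The signed measure $\chi_0=\nu_B-\delta_{x_1}$ has zero mass and zero mean. Its Cauchy transform is therefore
\[
S_0(x)=\int\frac{d\chi_0(u)}{x-u}=\frac{c}{(x-x_0)(x-x_1)(x-x_2)} .
\]
Put $J=2k-2$ and $\Pi(x)=\prod_{j\le J}\{1-x/(Mj^2)\}$. Let $\chi$ be the signed measure whose Cauchy transform is $S_0/\Pi$. This function is $O(x^{-2k-1})$ at infinity, so $\chi$ annihilates polynomials of degree less than $2k$. It is a constant divided by $\prod_i(x-x_i)$, so the signs of the atoms alternate.

For $i\le2$, the atom at $x_i$ is $\chi_0\{x_i\}/\Pi(x_i)=\chi_0\{x_i\}\{1+O(1/M)\}$. For the other atoms we use the identity
\begin{equation}\label{prod}
\prod_{i\le J,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(J+j)!\,(J-j)!}{2\,(J!)^2}\ge\frac12 .
\end{equation}
It shows that the atom at $Mj^2$ has modulus $|S_0(Mj^2)/\Pi'(Mj^2)|\le CM^{-2}j^{-4}$. Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\chi$.\done

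\medskip
\emph{Lemma \ref{marg}(a).} By the polar decomposition, $U=BO$, where $O$ has orthonormal columns and $B\succ0$ is a $d\times d$ matrix with $\|B^2-I\|\le\kappa/\bar\sigma$. Put $\Omega_0=I+O\Theta O^T\succeq I/\bar\sigma$ and $\Omega_1=\Omega_0+B^{-2}-I$. Then
\[
\Sigma^{-1}=B\Omega_1B,\qquad(1-2\kappa)\Omega_0\preceq\Omega_1\preceq(1+2\kappa)\Omega_0 .
\]
This gives the eigenvalue bounds. With $\mu_i=\Omega_i^{-1}O\beta$,
\[
\mu^T(\Sigma+tI)^{-1}\mu=\mu_1^T(\Omega_1^{-1}+tB^2)^{-1}\mu_1=\{1+O(\kappa)\}\,\mu_1^T(\Omega_0^{-1}+tI)^{-1}\mu_1 .
\]
We have $\|\Omega_0^{1/2}\mu_0\|^2\le2$, $\|\Omega_0^{1/2}(\mu_1-\mu_0)\|=O(\kappa)$ and $(\Omega_0^{-1}+tI)^{-1}\preceq\Omega_0$. Replacing $\mu_1$ by $\mu_0$ therefore costs $O(\kappa)$. Finally, $\mu_0^T(\Omega_0^{-1}+tI)^{-1}\mu_0=\sum_j\nu_j/(\sigma_j+t)$.

\medskip
\emph{Lemma \ref{marg}(b).} By (a), $\|\Sigma\|\le2\bar\sigma$ and $\|\mu\|^2\le C\bar\sigma$. Outside the column space of $U$ the data are standard normal. So $XX^T=W+YY^T$, where $W$ is Wishart with $d-q$ degrees of freedom and $\|Y\|^2\le Cn\bar\sigma$ with probability tending to one. Hence, with probability tending to one uniformly on $\mathcal G$,
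\[
\|\Delta\|\le4\sqrt\rho+C\rho\bar\sigma\le6\sqrt\rho .
\]

Let $u_j$ be the columns of $U$, and put $\theta_j=\sigma_j^{-1}-1$. Multiplying \eqref{prior} by the likelihood gives, up to a constant,
\[
e^{-\|X\|_F^2/2}\;\one_{\mathcal G}(U)\prod_j\exp\Big\{-\frac12u_j^T(dI+\theta_jX^TX)u_j+\beta_j\one^TXu_j\Big\}.
\]
For $X\in\cK$ we have $0\prec R_j\preceq2I$ and $\|X\|^2\le2d$. Moreover,
\[
dI+\theta_jXX^T=\frac d{\sigma_j}R_j^{-1},\qquad XX^T(dI+\theta_jXX^T)^{-1}=\sigma_jI+\sigma_j^2\Delta R_j .
\]
Integrating over $U$ shows that the marginal density on $\cK$ is proportional to $e^{-\|X\|_F^2/2+\Psi(X)}P_X(\mathcal G)$. Under $P_X$ the columns $u_j$ are independent $N(m_j,S_j)$, with $S_j=(dI+\theta_jX^TX)^{-1}$ and $m_j=\beta_jS_jX^T\one$. The identities above give
\[
\|S_j\|\le2\bar\sigma/d,\qquad|\tr S_j-1|\le2\rho\bar\sigma,\qquad\|m_j\|^2\le8\rho\nu_j .
\]
Thus $\|E\,U^TU-I\|\le18\rho\bar\sigma\le\kappa/(2\bar\sigma)$, and each entry of $U^TU$ has variance at most $C\bar\sigma^2/d$. By Chebyshev's inequality, $P_X(\mathcal G)\ge1-Cq^2\bar\sigma^4/(\kappa^2d)$. This tends to one uniformly on $\cK$. Since $P(\cK)\ge P(\cE)\to1$, the assertion follows.\done

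\section*{Proof of the lower bound in Theorem \ref{main}}

Take $\nu_A=\delta_{x_1}$ and $k=\min\{K,\lfloor\log p\rfloor\}$. Let $\nu^\pm$ come from Lemma \ref{match}, and put $\chi=\nu^+-\nu^-$ and $\bar x=x_{2k}\le4Mk^2$. For each of the two terms of $n^*$ we construct two priors on $\cP(p,K)$. On their supports,
\[
T_\omega(t)=\int\frac{d\nu^\pm(x)}{x+t}+O(\kappa)\quad(t\ge0),\qquad\pi\to\delta_1 .
\]
Fix $M$ large and $\kappa$ small. Then $\nu^\pm$ have mass at most $2$, and $\mu^T\Sigma^{-1}\mu\le L$ on both supports. By Proposition \ref{formula}, for large $p$ the precision is uniformly within $\eps_0/2$ of $\cA$ under $\nu_B$ on the plus support, and of $\cA$ under $\nu_A$ on the minus support. By Lemma \ref{conflict}, no candidate is $\eps$-optimal for a population from each support. A successful selection procedure would thus force the total variation distance between the two marginal laws of the pilot to be at least $0.8$. We show that this distance is at most $1/2$. Smaller pilots are covered too, since observations can be discarded.

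In both constructions we use the expansion
\begin{equation}\label{series}
\int\frac{u}{1-(x-1)u}\,d\chi(x)=\sum_{i\ge2k}u^{i+1}\int(x-1)^i\,d\chi(x).
\end{equation}
It holds for small $u$, and it remains valid when the support points of $\chi$ are multiplied by a constant.

\emph{The first term.} Let $d=p$ and $n=\lfloor ck^{-4}p^{(2k+1)/(2k+2)}\rfloor$, with $c$ small. Then
\begin{equation}\label{sizes}
\bar x\sqrt\rho\le4M\sqrt c\;p^{-1/(4k+4)},\qquad n/\sqrt p\le c\,p^{k/(2k+2)}.
\end{equation}
Apply Lemma \ref{marg} to the atoms and weights of $\nu^+$, and separately to those of $\nu^-$. In each case $\Theta\preceq0$ has rank $k$, because $x_0=1$. So $\Sigma\succeq I$, $\operatorname{rank}(\Sigma-I)\le K$ and $\tr\Sigma\le p+2k\bar x\le Lp$. Let $Q_\pm$ be the two laws on the convex set $\cK$ given by the lemma, with exponents $\Psi_\pm$.

We first show that $Q_+$ is strongly log-concave. Along a line in $\cK$ traversed at unit Frobenius speed, $\|\Delta'\|_F\le3/\sqrt p$, and $\Delta''\succeq0$ has trace $2/p$. For $R=\{I-(x-1)\Delta\}^{-1}$,
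\begin{align*}
(\log\det R)''&=(x-1)\tr(R\Delta'')+(x-1)^2\tr(R\Delta'R\Delta'),\\
(\Delta R)''&=R\Delta''R+2(x-1)R\Delta'R\Delta'R .
\end{align*}
Hence $|\Psi_+''|\le C(k\bar x^2/p+\rho\bar x)\le1/2$, and the concentration inequality applies to $Q_+$.

On $\cE$ we have
\[
\Psi_+-\Psi_-=\tfrac12\one^TF_1(\Delta)\one+\tfrac12\tr F_2(\Delta),
\]
where $F_1$ is the function in \eqref{series} and $F_2(u)=-\sum_{i=0}^{2k}(-1)^i\log\{1-(x_i-1)u\}$. For $|u|\le6\sqrt\rho$,
\[
|F_1'(u)|\le4\sum_{i\ge2k}(i+1)(\bar x|u|)^i\le8(12\bar x\sqrt\rho)^{2k},\qquad|F_2'(u)|\le2\bar x .
\]
The second bound holds because $F_2'$ is an alternating sum of the nonnegative increasing terms $(x_i-1)/\{1-(x_i-1)u\}$.

Extend $F_1$ and $F_2$ continuously by constants outside $[-6\sqrt\rho,6\sqrt\rho]$. This defines a function $\ell$ on $\cK$ that equals $\Psi_+-\Psi_-$ on $\cE$. For symmetric matrices, $\|F(\Delta_1)-F(\Delta_2)\|_F\le\operatorname{Lip}(F)\|\Delta_1-\Delta_2\|_F$, as one sees by expanding in the two eigenbases. By \eqref{sizes}, $\ell$ has Lipschitz constant
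\[
\tau\le C\frac n{\sqrt p}(12\bar x\sqrt\rho)^{2k}+C\bar x\sqrt\rho\le Cc\,(48M\sqrt c)^{2k}+CM\sqrt c .
\]
This is small for small $c$, uniformly in $k$.

Let $\tilde Q$ be the law proportional to $e^{-\ell}Q_+$. By the concentration inequality and Jensen's inequality, its chi-square divergence from $Q_+$ is at most $e^{4\tau^2}-1$. The laws $\tilde Q$ and $Q_-$ agree after conditioning on $\cE$, and $Q_\pm(\cE)\to1$. Therefore
\[
\operatorname{TV}(Q_+,Q_-)\le2\operatorname{TV}(Q_+,\tilde Q)+o(1)\le(e^{4\tau^2}-1)^{1/2}+o(1),
\]
which is less than $1/4$ for small $c$ and large $p$.

\emph{The second term.} If $K<p/\log^5p$, the first term of $n^*$ dominates. So assume that $K\ge p/\log^5p$, which gives $k=\lfloor\log p\rfloor$. Let
\[
d=\min\{K,\lfloor p/(4\bar x)\rfloor\}\asymp\min\{K,p/\log^2p\},\qquad n=\lfloor cd\rfloor .
\]
Apply Lemma \ref{marg} twice, using the same $2k+1$ target eigenvalues $x_i/\bar x$ both times. The weights are $\nu^\pm\{x_i\}/\bar x$, some of which are zero. Here $\bar\sigma=1$.

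Multiply the data by $\{\bar x/(1-C_1\kappa)\}^{1/2}$ and append $p-d$ independent $N(0,1)$ coordinates. This does not change the total variation distance. By Lemma \ref{marg}(a), the new covariance satisfies $\Sigma\succeq I$, $\operatorname{rank}(\Sigma-I)\le d\le K$ and $\tr\Sigma\le p+4\bar xd\le2p$. The function $T_\omega$ has the required form, and $\pi\to\delta_1$ because $d=o(p)$.

The determinant terms in $\Psi_+-\Psi_-$ now cancel. Take $\cK=\cE$, and take $c$ so small that the lemma applies and $6\sqrt\rho\le1/3$. The target eigenvalues lie in $(0,1]$, so \eqref{series} gives
\[
\sup_\cE|\Psi_+-\Psi_-|\le2n\sum_{i\ge2k}3^{-i-1}=n\,3^{-2k}\to0 .
\]
The total variation distance tends to zero. The larger of the two lower bounds is at least a constant times $n^*$.\done

\section*{Proof of Theorem \ref{nongauss}}

\emph{Two laws for the factor.} Let $x_2$ be as in Lemma \ref{conflict}, let $L'\ge x_2$, and fix a small $\delta>0$. Choose symmetric laws $F_A^0$ and $F_B^0$ with disjoint finite supports and common variance $x_2-1$. We require them to be within $\delta$, in the Wasserstein distance $W_1$, of the point mass at $0$ and of $N(0,x_2-1)$ respectively. For $F_A^0$, the variance is supplied by two distant atoms of small mass.

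The difference $\chi_0=F_B^0-F_A^0$ annihilates cubic polynomials, so its Cauchy transform $S_0$ is $O(x^{-5})$. Put $J=\lceil3\log p\rceil$ and $\Pi(x)=\prod_{j\le J}\{1-x^2/(Mj)^2\}$. Let $\chi$ have Cauchy transform $S_0/\Pi$. It is symmetric and annihilates polynomials of degree at most $2J$. By \eqref{prod}, its atoms at $\pm Mj$ have modulus at most $C(Mj)^{-4}$. So $\int(1+x^2)\,d|\chi-\chi_0|\to0$ as $M\to\infty$, uniformly in $J$.

Fix $M$ large, and let $F_B$ and $F_A$ be the normalized positive and negative parts of $\chi$. They have the same first $2J$ moments, variance at most $x_2$, and support in $[-MJ,MJ]$. They are within $2\delta$ of their targets in $W_1$.

Let $e$ be the first coordinate vector, and let $v\sim N(0,I/d)$ on the other $d=p-1$ coordinates. Put $\mu=(e+v)/\sqrt2$. Then $\|v\|\to1$ in probability, so both populations lie in $\cP'(p)$ with probability tending to one.

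\emph{They call for different classifiers.} Replacing the factor law by its target gives Gaussian populations that converge to $\nu_A=\delta_1$ and to $\nu_B$. Couple each factor to its target with mean absolute difference at most $2\delta$. Both minimizers of \eqref{erm} lie in the ball $\|w\|^2\le2V(0)/\lambda_0$. On this ball the uniform distance between the two objectives has mean $O(\delta)$. By strong convexity, the minimizers are at mean square distance $O(\delta)$. The two test margins are therefore at mean distance $O(\sqrt\delta)$.

By \eqref{conv} and compactness, the conditional standard deviation of the Gaussian test margin is bounded below with probability tending to one, uniformly over $\cC$. So the precisions differ by $O(\delta^{1/4})+o(1)$. For small $\delta$, Lemma \ref{conflict} shows that a successful selection procedure distinguishes $F_A$ from $F_B$.

\emph{The pilot cannot distinguish them.} Let $n=\lfloor cp/\log p\rfloor$. The first coordinate carries no information about the factor law. In the other coordinates, the signed observations are $z_iv+g_i$, where $z_i=2^{-1/2}+y_if_i$ and $|z_i|\le B=MJ+1$. We change the law of one $z_i$ at a time. At each step we condition on all other observations and on their values $z_l$, which can only increase the total variation distance.

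Put $S=\sum_{l\ne i}z_l^2$. The conditional law of $v$ is $N(\bar v,I/(d+S))$. Given the $z_l$, the coordinates of $\bar v$ are independent centered normals with variance $S/\{d(d+S)\}$. By Hoeffding's inequality and a chi-square tail bound, $\|\bar v\|^2\le Cn/p$ outside an event of probability $p^{-2}$.

Let $v,v'$ be independent draws from this conditional law. Let $a_j$ be the difference between the $j$th moments of the two laws of $z_i$, so that $a_j=0$ for $j\le2J$ and $|a_j|\le2B^j$. Consider the two conditional densities of the $i$th observation relative to $N(0,I)$. Their squared distance in $L^2(N(0,I))$ is
\[
\sum_{j>2J}\frac{a_j^2}{j!}E(v^Tv')^j\le4e^{-2J}E\exp(3B^2|v^Tv'|)\le16\exp(-2J+6B^2\|\bar v\|^2).
\]
The last step uses $Ee^{t\,v^Tv'}=(1-t^2\tau^2)^{-d/2}\exp\{t\|\bar v\|^2/(1-t\tau)\}$, where $\tau=1/(d+S)$. For small $c$ the right side is at most $16e^{-J}\le16p^{-3}$. Each step therefore costs $O(p^{-3/2})$ in total variation, and the sum over the $n$ steps tends to zero.\done

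\begin{thebibliography}{}

\bibitem[arXiv:2612.50236(2027)]{Left}
arXiv:2612.50236 (2027). How much is left to learn? Predicting model accuracy beyond the learning curve. Preprint.

\bibitem[Baik and Silverstein(2006)]{BS}
Baik, J. and J.~W. Silverstein (2006). Eigenvalues of large sample covariance matrices of spiked population models. {\em Journal of Multivariate Analysis} 97, 1382--1408.

\bibitem[Borwein and Erd\'elyi(1995)]{BE}
Borwein, P. and T.~Erd\'elyi (1995). {\em Polynomials and Polynomial Inequalities}. Springer.

\bibitem[Cai and Low(2011)]{CL}
Cai, T.~T. and M.~G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Annals of Statistics} 39, 1012--1041.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K.~R. and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.

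\bibitem[Dicker(2014)]{Dic}
Dicker, L.~H. (2014). Variance estimation in high-dimensional linear models. {\em Biometrika} 101, 269--284.

\bibitem[Fanizza et~al.(2026)]{FOW}
Fanizza, M., R.~O'Donnell, and C.~Wadhwa (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

\bibitem[Huang and Yang(2019)]{HY}
Huang, H. and Q.~Yang (2019). Large dimensional analysis of general margin based classification methods. arXiv:1901.08057.

\bibitem[Kong and Valiant(2018)]{KV}
Kong, W. and G.~Valiant (2018). Estimating learnability in the sublinear data regime. In {\em Advances in Neural Information Processing Systems} 31. arXiv:1805.01626.

\bibitem[Ledoux(2001)]{Led}
Ledoux, M. (2001). {\em The Concentration of Measure Phenomenon}. American Mathematical Society.

\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields} 113, 221--253.

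\bibitem[Loureiro et~al.(2021)]{Lou}
Loureiro, B., G.~Sicuro, C.~Gerbelot, A.~Pacco, F.~Krzakala, and L.~Zdeborov\'a (2021). Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791.

\bibitem[Mai and Liao(2019)]{ML}
Mai, X. and Z.~Liao (2019). High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.

\bibitem[Mai and Liao(2024)]{ML2}
Mai, X. and Z.~Liao (2024). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.

\bibitem[Mestre(2008)]{Mes}
Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. {\em IEEE Transactions on Information Theory} 54, 5113--5129.

\bibitem[Mignacco et~al.(2020)]{Mig}
Mignacco, F., F.~Krzakala, Y.~Lu, P.~Urbani, and L.~Zdeborov\'a (2020). The role of regularization in classification of high-dimensional noisy Gaussian mixture. In {\em International Conference on Machine Learning}, 6874--6883.

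\bibitem[Mukherjee et~al.(2003)]{Muk}
Mukherjee, S., P.~Tamayo, S.~Rogers, R.~Rifkin, A.~Engle, C.~Campbell, T.~R. Golub, and J.~P. Mesirov (2003). Estimating dataset size requirements for classifying DNA microarray data. {\em Journal of Computational Biology} 10, 119--142.

\bibitem[Orlitsky et~al.(2016)]{OSW}
Orlitsky, A., A.~T. Suresh, and Y.~Wu (2016). Optimal prediction of the number of unseen species. {\em Proceedings of the National Academy of Sciences} 113, 13283--13288.

\bibitem[Safo et~al.(2015)]{Safo}
Safo, S., X.~Song, and K.~K. Dobbin (2015). Sample size determination for training cancer classifiers from microarray and RNA-seq data. arXiv:1509.04897.

\bibitem[Thrampoulidis et~al.(2015)]{TOH}
Thrampoulidis, C., S.~Oymak, and B.~Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. In {\em Conference on Learning Theory}, 1683--1709.

\bibitem[Verzelen and Gassiat(2018)]{VG}
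Verzelen, N. and E.~Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. {\em Bernoulli} 24, 3683--3710.

\end{thebibliography}
\end{document}
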